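\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{url}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tr}[2][c]{#2^{(#1)}}
\newcommand{\dg}[2]{{}^{#1\!}/#2}
\newcommand{\Cover}{\mbox{$k$-\textsc{Cover}}}

\begin{document}

\title{On minimizing sets of graded attribute implications
  under continuous t-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study how to replace a finite set of graded if-then rules by an
  equivalent set with the fewest rules, when the degrees come from the real
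  unit interval with a continuous t-norm and the hedge is the identity.
  For a t-norm with finitely many idempotents, let $k$ be the number of its
  \L ukasiewicz components plus twice the number of its product components.
  We show that, up to computing closures, minimization is equivalent to
  covering a $k$-partite hypergraph by edges, with the same approximation
  ratios. Given closures, it is therefore polynomial for $k \leq 2$, which
  includes the \L ukasiewicz and product t-norms. It is NP-hard for
  $k \geq 3$, with approximation threshold $(1+o(1))\ln k$. For $k \leq 2$ and
  degrees written in binary in additive coordinates, the problem is
  equivalent to solving mean payoff games. For the G\"odel t-norm, it is
  NP-hard to approximate the minimum for a set of $n$ rules within
  $n^{1-\eta}$, for every $\eta > 0$.
\end{abstract}

\section{Introduction}\label{sec:intro}
If-then rules between sets of attributes are a common language of database
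design, logic programming, and formal concept analysis. Many different sets of
rules have the same meaning, and one usually wants the smallest of them.
For the classic rules, this problem is solved. Maier~\cite{Mai} found minimum
covers in polynomial time, and Guigues and Duquenne~\cite{GuDu} described
a canonical one. In fact, it is enough to replace each consequent by the
closure of the antecedent and then to discard redundant
rules~\cite{Sho,Wil}.

We consider the same problem for \emph{graded attribute
implications}~\cite{BeVy,Pol},
\begin{align*}
  \bigl\{\dg{a_1}{y_1},\ldots,\dg{a_m}{y_m}\bigr\} \I
  \bigl\{\dg{b_1}{z_1},\ldots,\dg{b_n}{z_n}\bigr\},
\end{align*}
in which attributes carry degrees. Their meaning depends on a structure of
degrees and on a hedge. If the hedge is the so-called globalization, the
degrees are sharp thresholds and only their order matters. If the hedge is the
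identity, as in the original approach of Pollandt~\cite{Pol}, the rule says
that the consequent holds at least to the degree to which the antecedent
holds. A rule then applies to partial matches as well, and the fuzzy
conjunction determines how.

Vychodil~\cite{Vy:min} extended Maier's method to finite structures of degrees
with globalization. He showed by examples that its key steps fail for the
identity, and asked for a treatment of other hedges. He later proved that over
a finite structure with any hedge, some minimal base is given by a system of
pseudo-intents~\cite{Vy:wit}. The procedure behind that result keeps the number
of rules unchanged, so it does not find a minimal set. Over infinite
structures, systems of pseudo-intents need not exist~\cite{BeVy}. Subsequent
work includes graded notions of quasi-closed sets~\cite{OCCM} and a fast
algorithm for minimal bases~\cite{Kon}, the latter again for finite structures
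with globalization. These results do not provide minimal sets for the standard
structures of fuzzy logic, namely the real unit interval with a continuous
t-norm.

In this paper, we classify the minimization of finite sets of rules for
continuous t-norms with the identity as the hedge. The answer depends on
a single number $k$. Each \L ukasiewicz component of the t-norm contributes $1$
to it, each product component contributes $2$, and $k = \infty$ if there are
infinitely many idempotents.
\begin{itemize}\parskip=0pt
\item
  The classic procedure (close the consequents, discard redundant rules) has
  worst-case ratio exactly $k$. Thus, it always gives a minimal set for the
  \L ukasiewicz t-norm and, up to isomorphism, for no other.
\item
  For finite $k$, and up to computing closures, minimization is equivalent to
  covering a $k$-partite hypergraph by edges, and the equivalence preserves
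  every rational approximation ratio. For the product t-norm, minimal sets are
  thus found by bipartite matching. For $k \geq 3$, the problem is NP-hard, and
  its approximation threshold is $(1+o(1))\ln k$.
\item
  For finite $k$, we write degrees by rational additive coordinates
  (logarithms, in a product component). Closures take polynomial time if the
  coordinates are in unary. If they are in binary and $k \leq 2$, minimization
  is polynomial-time equivalent to solving mean payoff games.
\item
  For $k = \infty$, provided that idempotents can be listed efficiently, it is
  NP-hard to approximate the minimum for $n$ rules within $n^{1-\eta}$, for any
  $\eta > 0$. This applies to the G\"odel t-norm. Returning a non-trivial input
  unchanged achieves the ratio $n$.
\end{itemize}

Besides~\cite{Mai,Vy:min}, the closest earlier work comes from tropical
geometry. Under the \L ukasiewicz t-norm, a rule is a tropical linear
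inequality. Allamigeon and Katz~\cite{AlKa} proved that non-redundant
descriptions of a tropical polytope by half-spaces with apices in the polytope
are essentially unique. The case $k = 1$ of our Theorem~\ref{th:exch} is
a version of their result, and we use their idea of testing redundancy near an
apex. The link between entailment of tropical inequalities and mean payoff
games is due to Allamigeon, Gaubert, and Katz~\cite{AGK}. Our contribution is
the analysis of how one rule serves several parts of the unit interval at once,
and the matching lower bounds.

Section~\ref{sec:prelim} recalls t-norms, graded implications, and the
computational problems we use. Section~\ref{sec:results} develops the structure
theory, then the lower bounds, and ends with the classification
(Theorem~\ref{th:main}).

\section{Preliminaries}\label{sec:prelim}
We refer to~\cite{BeVy,Haj} for details of the following notions.
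Throughout, $L = [0,1]$, $\otimes$ is a fixed continuous t-norm, and
$\rightarrow$ is its residuum: $a \otimes b \leq c$ iff
$a \leq b \rightarrow c$. If $e$ is idempotent and $a < e \leq b$, then
$a \otimes b = a$ and $b \rightarrow a = a$.

Let $Y$ be a finite non-empty set of attributes. An $L$-set is a map
$A\colon Y \to L$. Inclusion, $\cap$, $\cup$, and the shift $a \rightarrow A$
are defined pointwise. We identify subsets of $Y$ with their characteristic
maps and write $a_Y$ for the constant $L$-set with value $a$. Put
\begin{align*}
  S(A,M) = \min\nolimits_{y \in Y}\bigl(A(y) \rightarrow M(y)\bigr).
\end{align*}
A \emph{formula} is an expression $A \I B$ with $A,B \in L^Y$. An $L$-set $M$
\emph{satisfies} it if $S(A,M) \leq S(B,M)$, and \emph{violates} it otherwise.
We have
\begin{align*}
  S(A,M \cap N) = S(A,M) \wedge S(A,N), \qquad
  S(A,a \rightarrow M) = a \rightarrow S(A,M).
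\end{align*}
Hence, a formula satisfied by $M$ and $N$ is satisfied by $M \cap N$ and by
$a \rightarrow M$. A formula violated by both $M$ and $N$ is violated
by $M \cap N$.

A \emph{theory} is a finite set $T$ of formulas, and its \emph{models} are the
$L$-sets satisfying all of them. The \emph{closure} $[A]_T$, or just $[A]$, is
the least model containing $A$. All models satisfy $A \I B$ iff
$B \subseteq [A]$. Theories are \emph{equivalent} if they have the same models.
A theory is \emph{non-redundant} if no proper subset is equivalent to it.
We denote by $\opt(T)$ the least size of a theory equivalent to $T$, and call
$T$ \emph{minimal} if $|T| = \opt(T)$. The formulas $A \I [A]_T$ are called
\emph{saturated} (for $T$). Replacing each $A \I B \in T$ by $A \I [A]_T$ gives
an equivalent theory which is \emph{saturated}, i.e., consists of saturated
formulas.

Suppose that $\otimes$ has finitely many idempotents. By the theorem of Mostert
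and Shields~\cite{MoSh}, each interval $[e,e']$ between consecutive idempotents
is a copy of the \L ukasiewicz or the product t-norm. We divide $[0,1)$ into
\emph{levels}, and give the degrees in each level increasing
\emph{coordinates}:
\begin{itemize}\parskip=0pt
\item
  a \L ukasiewicz component gives one \emph{\L ukasiewicz level} $[e,e')$ with
  coordinates in $[-1,0)$;
\item
  a product component gives a \emph{Boolean level} $\{e\}$ with the coordinate
  $-1$, and a \emph{cancellative level} $(e,e')$ with coordinates
  in $(-\infty,0)$.
\end{itemize}
This is the decomposition into Wajsberg hoops from~\cite{AgMo}. The coordinate
of $a$ is $a-1$ for the \L ukasiewicz t-norm, and $\log_2 a$ for the product
t-norm and $a > 0$. In general, let $a,b$ have the same level and coordinates
$p,q$. Then $a \otimes b$ has that level and the coordinate $p+q$, cut off at
$-1$ unless the level is cancellative. If $a > b$, then $a \rightarrow b$ has
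that level and the coordinate $q-p$. When working in one level, we give the
degree $1$ the coordinate $0$.

We number the levels $1,\ldots,k$ from below, write $\lev a$ for the level
of $a$, and put $\lev 1 = k+1$. Then
\begin{align}
  a \otimes b = a \text{ and } b \rightarrow a = a
  \quad\text{whenever } \lev a < \lev b.
  \label{eqn:lev}
\end{align}
Let $b_c$ be the degree of level $c$ with the coordinate $-1$, and let
$b_{k+1} = 1$. If $\otimes$ has infinitely many idempotents, we put
$k = \infty$. Up to isomorphism, $k \leq 2$ holds for three t-norms: the
\L ukasiewicz one, the product, and the ordinal sum of two \L ukasiewicz
t-norms.

For finite $k$, algorithms receive a degree as its level and a rational
coordinate. The degrees are \emph{in unary} if the coordinates have a common
denominator and all the integers involved are written in unary.
An \emph{$\alpha$-approximation algorithm} runs in polynomial time and returns
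a solution of size at most $\alpha$ times the optimum. For minimization,
a solution is an equivalent theory.

A hypergraph $H$ is \emph{$k$-partite} if its vertices are divided into
(possibly empty) parts $V_1,\ldots,V_k$, every edge has at most one vertex in
each part, and every vertex lies in an edge. A \emph{cover} is a set of edges
whose union contains all vertices, and $\tau(H)$ is the least size of a cover.
The problem of finding a smallest cover is denoted by \Cover.

Finally, consider systems of inequalities $x_i \geq \min(x_j,x_l) + w$ with
real unknowns and integer offsets $w$ in binary. We call them
\emph{min-systems}. Deciding their solvability is polynomial-time equivalent to
solving mean payoff games~\cite{AtMa,BNR,MSS}. A solvable system has a solution
whose values differ by at most the sum of the absolute values of the
offsets~\cite{BNR}. Longer minima and constants can be expressed using
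auxiliary unknowns.

\section{Results}\label{sec:results}
We first assume that $k$ is finite and examine a theory one level at a time.
For $0 \leq c \leq k$, define the \emph{truncation} $\tr{a}$ to be $a$ if
$\lev a \leq c$, and $1$ otherwise. Truncation is monotone, and we apply it to
$L$-sets pointwise. The description of $\rightarrow$ gives
$\tr{(a \rightarrow b)} = a \rightarrow \tr{b} = \tr{a} \rightarrow \tr{b}$,
and so
\begin{align}
  \tr{S(A,M)} = S\bigl(A,\tr{M}\bigr) = S\bigl(\tr{A},\tr{M}\bigr).
  \label{eqn:trunc}
\end{align}
In particular, truncations of models are models.

Let $1 \leq c \leq k$ and $D = \tr{D}$. Let $N_c(D)$ be the set of all $y$ such
that some degree of level $c$ is strictly below $D(y)$. For
$W \subseteq N_c(D)$ and a degree $\varepsilon$ of level $c$, put
\begin{align*}
  D_W(y) =
  \begin{cases}
    \varepsilon \otimes D(y), & \text{if } y \in W, \\
    D(y), & \text{otherwise.}
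  \end{cases}
\end{align*}
For $y \in W$, the degree $D_W(y)$ has level $c$ and is strictly below $D(y)$.
Moreover, $\tr[c-1]{(D_W)} = \tr[c-1]{D}$ and $D_{U \cup W} = D_U \cap D_W$.

Unless $\varepsilon$ is specified, statements about $D_W$ are meant \emph{for
all sufficiently large $\varepsilon$ of level $c$}. On a Boolean level, there
is just one $\varepsilon$. With this convention, for $y \in W$ and $a \in L$,
\begin{align}
  a \rightarrow D_W(y) =
  \begin{cases}
    1, & \text{if } \tr{a} < D(y), \\
    \varepsilon \otimes (a \rightarrow D(y)), & \text{otherwise.}
  \end{cases}
  \label{eqn:local}
\end{align}
On a non-Boolean level, the second value behaves in comparisons as a degree
immediately below $a \rightarrow D(y)$. Thus, whether $D_W$ satisfies a given
formula is eventually independent of $\varepsilon$, and can be decided by
treating $\varepsilon$ as a symbol.

For a formula $\varphi$ of the form $A \I B$ with $A \subseteq B$, put
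\begin{align*}
  \Delta_c(\varphi) =
  \bigl\{y \in N_c\bigl(\tr{B}\bigr) \,\big|\, \tr{A}(y) < \tr{B}(y)\bigr\}.
\end{align*}
If $D = \tr{B}$ and $W \ne \emptyset$, then \eqref{eqn:local} gives
$S(B,D_W) = \varepsilon$, and $S(A,D_W)$ is either $1$ or $\varepsilon$.
Therefore,
\begin{align}
  D_W \text{ violates } \varphi
  \quad\text{iff}\quad
  \emptyset \ne W \subseteq \Delta_c(\varphi).
  \label{eqn:viol}
\end{align}
The first lemma shows that a violation which first appears at level $c$ can be
moved to a point of this form.

\begin{lemma}\label{le:loc}
  Let $\varphi$ be $A \I B$ with $A \subseteq B$, and let $D = \tr{B}$.
  Suppose that $M = \tr{M}$ violates $\varphi$ and $\tr[c-1]{M}$ satisfies it.
  Then there is a non-empty $W \subseteq \Delta_c(\varphi)$ such that $D_W$
  satisfies every formula satisfied by both $D$ and $M$.
\end{lemma}
\begin{proof}
  Put $s = S(D,M) = S(B,M)$, so that $s < S(A,M)$. By~\eqref{eqn:trunc},
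  $s = \tr{s}$ and $s < \tr[c-1]{S(A,M)} \leq \tr[c-1]{s}$. Hence,
  $\lev s = c$. Let $W$ be the set of all $y$ with $D(y) \rightarrow M(y) = s$.
  For $y \in W$, the degree $M(y)$ has level $c$ and is strictly below $D(y)$.
  Also, $\tr{A}(y) \rightarrow M(y) > s$, and so $\tr{A}(y) < D(y)$.
  Thus, $\emptyset \ne W \subseteq \Delta_c(\varphi)$.

  If the level is Boolean, let $r = 1$. Otherwise, let $r$ be the degree of
  level $c$ whose coordinate is that of $s$ minus that of $\varepsilon$.
  For $y \in W$, subtracting coordinates gives
  $r \rightarrow M(y) = \varepsilon \otimes D(y)$. For $y \notin W$, the degree
  $D(y) \rightarrow M(y)$ exceeds $s$ and equals its own truncation. It is
  therefore at least $r$ for large $\varepsilon$, i.e.,
  $D(y) \leq r \rightarrow M(y)$. Altogether,
  $D_W = D \cap (r \rightarrow M)$, which proves the claim.
\end{proof}

We now fix a theory $T$, to which models, closures, and saturation refer.

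\begin{definition}
  A finite set $R$ of saturated formulas is \emph{$c$-complete} if every
  $M = \tr{M}$ which satisfies $R$, and for which $\tr[c-1]{M}$ is a model, is
  itself a model. A \emph{$c$-base} is a $c$-complete set with no $c$-complete
  proper subset.
\end{definition}

Since $\tr[0]{M} = Y$ is a model and $\tr[k]{M} = M$, the set $R$ is equivalent
to $T$ iff it is $c$-complete for all $c = 1,\ldots,k$.

Let $R$ be $c$-complete, let $\varphi \in R$ be $A \I [A]$, and let
$D = \tr{[A]}$. The sets $W \subseteq \Delta_c(\varphi)$ for which $D_W$
satisfies $R \setminus \{\varphi\}$ include $\emptyset$ and are closed under
unions. Denote the largest one by $W_c(R,\varphi)$. By~\eqref{eqn:viol} and
Lemma~\ref{le:loc},
\begin{align}
  R \setminus \{\varphi\} \text{ is $c$-complete}
  \quad\text{iff}\quad
  W_c(R,\varphi) = \emptyset.
  \label{eqn:red}
\end{align}

\begin{definition}
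  Let $R$ be a $c$-base and let $\varphi \in R$ be $A \I [A]$. A saturated
  formula $\psi$ of the form $C \I [C]$ \emph{replaces $\varphi$ in $R$}
  (at level $c$) if
  \begin{align*}
    \tr{[C]} = \tr{[A]} \quad\text{and}\quad
    W_c(R,\varphi) \subseteq \Delta_c(\psi).
  \end{align*}
\end{definition}

\begin{remark}
  Each $\varphi \in R$ replaces itself. For classic rules, the two conditions
  say that $A$ and $C$ are equivalent and that $R \setminus \{\varphi\}$ entails
  $A \I C$. They are thus counterparts, for one level, of the provable
  equivalence and the direct provability used in~\cite{Mai,Vy:min}.
\end{remark}

\begin{lemma}\label{le:wit}
  Let $R$ be a $c$-base, let $\varphi \in R$ be $A \I [A]$, and put
  $D = \tr{[A]}$ and $W = W_c(R,\varphi)$. A saturated formula is violated by
  $D_W$ iff it replaces $\varphi$ in $R$.
\end{lemma}
\begin{proof}
  Consider $C \I [C]$ and put $E = \tr{[C]}$. If $E = D$, the claim
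  is~\eqref{eqn:viol}. Let $E \ne D$. We show that $M = D_W$ satisfies the
  formula. One of $S(E,D)$ and $S(D,E)$ is below $1$ and thus has level at
  most $c$. Hence, for large $\varepsilon$,
  \begin{align*}
    S(E,D) \otimes S(D,E) \leq \varepsilon = S(D,M).
  \end{align*}
  Put $s = S(C,M)$ and $X = E \cap (s \rightarrow M)$. Then $X = \tr{X}$, the
  $L$-set $X$ satisfies $R \setminus \{\varphi\}$, and
  $\tr[c-1]{X} = \tr[c-1]{E} \cap (s \rightarrow \tr[c-1]{D})$ is a model.
  Since $M \subseteq D$ and $D$ is a model, $s \leq S(C,D) \leq S(E,D)$.
  Therefore, $S(D,E) \leq s \rightarrow S(D,M)$. As $E$ is a model, we get
  \begin{align*}
    S([A],X) = S(D,X) = S(D,E) \geq S(A,E) \geq S(A,X).
  \end{align*}
  So $X$ satisfies $\varphi$ as well, and it is a model by $c$-completeness.
  From $C \subseteq X$ it follows that $[C] \subseteq s \rightarrow M$, i.e.,
  $S(C,M) \leq S([C],M)$.
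\end{proof}

The next theorem describes all $c$-complete sets in terms of a single $c$-base.

\begin{theorem}\label{th:exch}
  Let $k$ be finite and let $R$ be a $c$-base.
  \begin{enumerate}\parskip=0pt
  \item[\rm (i)]
    No saturated formula replaces two distinct members of $R$.
  \item[\rm (ii)]
    A finite set $R'$ of saturated formulas is $c$-complete iff each member of
    $R$ is replaced by a member of $R'$.
  \end{enumerate}
  In particular, every $c$-complete set has at least $|R|$ members.
\end{theorem}
\begin{proof}
  For (i), let $\psi$ replace distinct $\varphi_1,\varphi_2 \in R$. The
  consequents of the three formulas have the same truncation $D$. Put
  $W_i = W_c(R,\varphi_i)$. Since $D_{W_2}$ satisfies $\varphi_1$, we have
  $W_2 \nsubseteq \Delta_c(\varphi_1)$, and symmetrically
  $W_1 \nsubseteq \Delta_c(\varphi_2)$. By~\eqref{eqn:viol},
  $D_{W_1 \cup W_2}$ satisfies $\varphi_1$ and $\varphi_2$. Being
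  $D_{W_1} \cap D_{W_2}$, it satisfies the rest of $R$, and so it is a model.
  But $W_1 \cup W_2 \subseteq \Delta_c(\psi)$, so it violates $\psi$,
  a contradiction.

  Let $R'$ be $c$-complete. The $L$-set $D_W$ from Lemma~\ref{le:wit} is not
  a model, although $\tr[c-1]{(D_W)}$ is. It therefore violates a member of
  $R'$, and this member replaces $\varphi$. This proves the only-if part
  of (ii). With (i), it gives $|R'| \geq |R|$.

  We prove the if part by induction on $|R \setminus R'|$, the case
  $R \subseteq R'$ being clear. Let $\varphi \in R \setminus R'$ be replaced by
  $\psi \in R'$, let $D$ be their common truncated consequent, and put
  $R'' = (R \setminus \{\varphi\}) \cup \{\psi\}$. If $R''$ were not
  $c$-complete, an $L$-set showing this would violate $\varphi$.
  Lemma~\ref{le:loc} would then give a non-empty
  $U \subseteq \Delta_c(\varphi)$ with $D_U$ satisfying $R''$. But then
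  $U \subseteq W_c(R,\varphi) \subseteq \Delta_c(\psi)$, so $D_U$ violates
  $\psi$. Hence, $R''$ is $c$-complete. By the bound on sizes, it is a $c$-base
  and $|R''| = |R|$.

  Apply (i) and the only-if part to the $c$-base $R''$ and the $c$-complete set
  $R$. As the sizes agree, each member of $R''$ is replaced in $R''$ by exactly
  one member of $R$. For $\chi \in R \setminus \{\varphi\}$, this member is
  $\chi$ itself. By Lemma~\ref{le:wit}, the $L$-set determined by
  $W_c(R'',\chi)$ satisfies $R \setminus \{\chi\}$, and so
  $W_c(R'',\chi) \subseteq W_c(R,\chi)$. Consequently, a formula which replaces
  $\chi$ in $R$ also replaces it in $R''$. Since $\psi$ replaces itself, the
  induction hypothesis applies to $R''$.
\end{proof}

Each level thus imposes a list of requirements, and a formula meets at most one
requirement from each list. It may, however, meet requirements from several
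lists.

\begin{example}\label{ex:1}
  Take the product t-norm, whose levels are $\{0\}$ and $(0,1)$, and let $T$
  consist of
  \begin{align*}
    \varphi_1\colon \{\dg{0.5}{y}\} \I \{\dg{0.5}{y},\dg{0.5}{z}\}, \qquad
    \varphi_2\colon \{y,\dg{0.5}{z}\} \I \{y,z\}.
  \end{align*}
  The first formula says $\min(0.5,M(y)) \leq M(z)$. The second says that
  $M(z) = 0$ or $M(y) \leq M(z)$. Hence, $T$ is non-redundant, its models are
  given by $M(y) \leq M(z)$, and it is saturated. The antecedents have different
  closures, so the merging step of~\cite{Vy:min} does not apply. For $c = 1,2$,
  the set $\{\varphi_c\}$ is a $c$-base with $D = \{y,z\}$ and $W = \{z\}$. The
  single formula $\{y\} \I \{y,z\}$ replaces $\varphi_1$ at level $1$ and
  $\varphi_2$ at level $2$, and it is equivalent to $T$.
\end{example}

To recognize which requirements can be met together, we need a local test for
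closures.

\begin{lemma}\label{le:gen}
  Let $D$ be a model, $A \subseteq D$, and $1 \leq m \leq k$. Then
  $\tr[m]{[A]} \ne \tr[m]{D}$ iff $(\tr{D})_W$ is a model for some
  $1 \leq c \leq m$ and some non-empty $W \subseteq \Delta_c(A \I D)$.
\end{lemma}
\begin{proof}
  Such a model contains $A$ for large $\varepsilon$. It then contains
  $\tr{[A]}$, which gives $\tr{[A]} \ne \tr{D}$ and so
  $\tr[m]{[A]} \ne \tr[m]{D}$. Conversely, take the least $c$ with
  $\tr{[A]} \ne \tr{D}$. Then $\tr{[A]}$ violates $A \I D$, whereas
  $\tr[c-1]{[A]}$ contains $D$ and satisfies it. Since $\tr{[A]}$ and $\tr{D}$
  are models, Lemma~\ref{le:loc} gives $W$.
\end{proof}

\begin{theorem}\label{th:tocover}
  Let $k$ be finite. For each theory $T$, there is a $k$-partite hypergraph
  $H_T$ with $\tau(H_T) = \opt(T)$. With polynomially many closures and
  operations on degrees, one can construct $H_T$ and turn any cover of $H_T$
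  into a theory which is equivalent to $T$ and no larger than the cover.
\end{theorem}
\begin{proof}
  Saturate $T$ and choose a $c$-base $R_c \subseteq T$ for each $c$. The parts
  of $H_T$ are disjoint copies of $R_1,\ldots,R_k$. A family
  $\varphi_c \in R_c$ ($c \in \Gamma$), where
  $\emptyset \ne \Gamma \subseteq \{1,\ldots,k\}$, is an edge if one saturated
  formula replaces $\varphi_c$ in $R_c$ for all $c \in \Gamma$. By
  Theorem~\ref{th:exch}, choosing such a formula for each edge of a cover gives
  a theory equivalent to $T$. By the same theorem, each equivalent theory gives,
  after saturation, a cover of at most the same size. Hence,
  $\tau(H_T) = \opt(T)$.

  By~\eqref{eqn:red}, the bases can be found once we can compute
  $W_c(R,\varphi)$. Start with $W = \Delta_c(\varphi)$. While $D_W$ violates
  some $C \I E$ in $R \setminus \{\varphi\}$, remove from $W$ an attribute $y$
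  at which the minimum $S(E,D_W)$ is attained. To see that this is correct, let
  $U \subseteq W$ be any set for which $D_U$ satisfies $C \I E$, for instance
  $U = \emptyset$. Then
  \begin{align*}
    S(E,D_U) \geq S(C,D_U) \geq S(C,D_W) > S(E,D_W),
  \end{align*}
  and so $y \in W \setminus U$.

  It remains to test each of the at most $(|T|+1)^k$ families. Let $D_c$ be the
  consequent of $\varphi_c$ truncated at $c$, let $W_c = W_c(R_c,\varphi_c)$,
  and put
  \begin{align}
    A = \textstyle\bigcap_{c \in \Gamma}(D_c)_{W_c},
    \label{eqn:merge}
  \end{align}
  where the term for $c$ is taken at an arbitrary $\varepsilon_c$ of level $c$.
  Let $A_0$ be this $L$-set for $\varepsilon_c = b_c$. We claim that the family
  is an edge iff $A_0 \I [A_0]$ replaces all its members.

  Suppose that $C \I [C]$ replaces them. Put $m = \max\Gamma$ and
  $D = \tr[m]{[C]}$, so that $D_c = \tr{D}$ for $c \in \Gamma$ and
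  $A \subseteq D$. For $y \in W_d$, the degree $(D_d)_{W_d}(y)$ has level $d$
  and is strictly below $D(y)$. For $y \notin W_d$, it is at least $D(y)$.
  Hence, for every $c \leq m$,
  \begin{align*}
    \Delta_c(A \I D) =
    N_c\bigl(\tr{D}\bigr) \cap \textstyle\bigcup_{d \in \Gamma,\, d \leq c}W_d.
  \end{align*}
  These sets do not depend on the degrees $\varepsilon_d$. By
  Lemma~\ref{le:gen}, neither does the validity of $\tr[m]{[A]} = D$. For large
  $\varepsilon_d$, we have $C \subseteq A \subseteq D$, and the equality holds.
  Therefore, $\tr[m]{[A_0]} = D$. For $c \in \Gamma$, this gives
  $\tr{[A_0]} = D_c$ and
  $W_c \subseteq \Delta_c(A_0 \I D) = \Delta_c(A_0 \I [A_0])$, as claimed.
\end{proof}

\begin{example}
  For $k = 2$, the two-element edges of $H_T$ form a bipartite graph, and all
  singletons are edges. If $\nu$ is the size of a maximum matching, then
  \begin{align*}
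    \opt(T) = |R_1| + |R_2| - \nu.
  \end{align*}
  In Example~\ref{ex:1}, \eqref{eqn:merge} gives
  $A_0 = \{y\} \cap \{y,\dg{0.5}{z}\} = \{y\}$, and $\opt(T) = 1+1-1$.
\end{example}

We turn to lower bounds, where we also allow $k = \infty$. For finite $k$, put
$n = k$ and keep the levels and the degrees $b_c$. For $k = \infty$, choose any
$n$ and idempotents $0 = b_1 < \cdots < b_{n+1} = 1$, call $[b_c,b_{c+1})$ the
level $c$, and put $\lev 1 = n+1$. In both cases, \eqref{eqn:lev} holds, and we
call $b_1,\ldots,b_{n+1}$ the \emph{scale}.

Let $G$ consist of the formulas $(b_c \otimes b_c)_Y \I (b_c)_Y$ for the
cancellative levels $c$; for $k = \infty$, let $G = \emptyset$. If $M$ satisfies
$G$ and its least value $\mu$ has level $c$, then $\mu \geq b_c$. Indeed, $b_c$
is the least degree of its level unless the level is cancellative. In that
case, $\mu < b_c$ would give
$(b_c \otimes b_c) \rightarrow \mu > b_c \rightarrow \mu$.

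For $1 \leq c \leq n$, the \emph{$c$-cut} of $C$ is
$C_{>c} = \{y \,|\, \lev C(y) > c\}$. The $c$-cut of $C \I E$ is the classic
implication $C_{>c} \I E_{>c}$, and $T_{>c}$ is the set of $c$-cuts of the
formulas in $T$. All cuts of the formulas in $G$ are trivial.

\begin{lemma}\label{le:cuts}
  \leavevmode
  \begin{enumerate}\parskip=0pt
  \item[\rm (i)]
    If $T$ and $T'$ are equivalent, then $T_{>c}$ and $T'_{>c}$ are classically
    equivalent for each $c$.
  \item[\rm (ii)]
    Let $O,T_1,T_2$ use only degrees from the scale, and let all consequents in
    $T_1 \cup T_2$ be constant. If $(O \cup T_1)_{>c}$ and $(O \cup T_2)_{>c}$
    are classically equivalent for each $c$, then $G \cup O \cup T_1$ and
    $G \cup O \cup T_2$ are equivalent.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (i), take $\varepsilon$ of level $c$ which is at least as large as all
  degrees of level at most $c$ in $T \cup T'$. For $P \subseteq Y$, let $M$ be
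  $1$ on $P$ and $\varepsilon$ elsewhere. By~\eqref{eqn:lev}, for each
  antecedent or consequent $C$ in $T \cup T'$, the degree $S(C,M)$ is $1$ if
  $C_{>c} \subseteq P$, and $\varepsilon$ otherwise. So $M$ satisfies a formula
  of $T \cup T'$ iff $P$ satisfies its $c$-cut.

  For (ii), let $M \ne Y$ be a model of $G \cup O \cup T_1$, and let $\mu$ be
  its least value. Put $c = \lev\mu$ and $P = \{y \,|\, M(y) > \mu\}$. If $C$
  takes values in the scale, then $C(y) \leq b_c \leq \mu$ for
  $y \notin C_{>c}$. By~\eqref{eqn:lev}, $S(C,M) > \mu$ if
  $C_{>c} \subseteq P$, and $S(C,M) = \mu$ otherwise. It follows that $P$
  satisfies $(O \cup T_1)_{>c}$, and hence $(T_2)_{>c}$. Consider $C \I a_Y$ in
  $T_2$. If $\lev a \leq c$, then $S(a_Y,M) = 1$. Otherwise, the cut of the
  consequent is $Y$, which is not contained in $P$. Then
  $C_{>c} \nsubseteq P$, and $S(C,M) = \mu \leq S(a_Y,M)$. Thus, $M$ satisfies
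  $T_2$. The converse is symmetric.
\end{proof}

We can now determine how well the classic procedure performs.

\begin{theorem}\label{th:ratio}
  For every continuous t-norm, the supremum of $|T|/\opt(T)$ over all non-empty,
  non-redundant, saturated theories is $k$. In particular, all such theories are
  minimal iff the t-norm is isomorphic to the \L ukasiewicz one.
\end{theorem}
\begin{proof}
  Let $k$ be finite and choose $c$-bases $R_c \subseteq T$. Their union is
  equivalent to $T$ and thus equals $T$. By Theorem~\ref{th:exch},
  $|R_c| \leq \opt(T)$, so $|T| \leq k \cdot \opt(T)$.

  For the lower bound, let $T$ consist of the $n$ formulas
  \begin{align*}
    \{\dg{b_{c+1}}{y},\dg{b_c}{z}\} \I \{\dg{b_{c+1}}{y},\dg{b_{c+1}}{z}\},
    \qquad c = 1,\ldots,n.
  \end{align*}
  They are satisfied whenever $M(y) \leq M(z)$. If $M(z) < M(y)$ and
  $\lev M(z) = c$, then $b_{c+1} \rightarrow M(y)$ and $b_c \rightarrow M(z)$
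  both exceed $M(z) = b_{c+1} \rightarrow M(z)$, so $M$ violates the $c$th
  formula. Hence, $T$ is equivalent to $\{\{y\} \I \{z\}\}$ and is saturated.
  Only the $c$th formula has a non-trivial $c$-cut, so $T$ is non-redundant by
  Lemma~\ref{le:cuts}\,(i).
\end{proof}

The next theorem is a converse to Theorem~\ref{th:tocover}. For
$K,B \subseteq Y$, let $\langle K \I B\rangle_c$ be the formula whose
antecedent is $1$ on $K$ and $b_c$ elsewhere, and whose consequent is $b_{c+1}$
on $B$ and $0$ elsewhere. Its $c$-cut is $K \I B$, and its other cuts are
trivial.

\begin{theorem}\label{th:fromcover}
  Let $k$ be finite. Given a $k$-partite hypergraph $H$ with the edge set
  $\mathcal{E}$ and an integer $r \geq 2$ in unary, one can construct in
  polynomial time a theory $T$, with degrees in unary, such that
  \begin{align*}
    \opt(T) \leq r\,\tau(H) + k(|\mathcal{E}|+1).
  \end{align*}
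  Any theory $T'$ equivalent to $T$ yields, in polynomial time, a cover of $H$
  with at most $|T'|/r$ edges.
\end{theorem}
\begin{proof}
  Let $Y = \mathcal{E} \cup \{t_1,\ldots,t_r\}$, and let $\mathcal{E}_v$ be the
  set of edges containing the vertex $v$. For each edge $e$ and each $c$, let
  $O$ contain $\langle\{e\} \I \mathcal{E}_v\rangle_c$ if $e \cap V_c = \{v\}$,
  and $\langle\{e\} \I Y\rangle_c$ if $e \cap V_c = \emptyset$. Put
  \begin{align*}
    T_1 = \bigl\{\langle\mathcal{E}_v \cup \{t_i\} \I Y\rangle_c \,\big|\,
    1 \leq c \leq k,\ v \in V_c,\ 1 \leq i \leq r\bigr\}
  \end{align*}
  and $T = G \cup O \cup T_1$.

  Given a cover, let $T_2$ consist of $\{e,t_i\} \I Y$ for all its edges $e$ and
  all $i$. In the presence of $O_{>c}$, the classic implication
  $\{e,t_i\} \I Y$ is equivalent to $\mathcal{E}_v \cup \{t_i\} \I Y$ if
  $e \cap V_c = \{v\}$, and is redundant if $e \cap V_c = \emptyset$. Since all
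  of $V_c$ is covered, Lemma~\ref{le:cuts}\,(ii) shows that $G \cup O \cup T_2$
  is equivalent to $T$. This gives the bound.

  Let $T'$ be equivalent to $T$, let $v \in V_c$, and put
  $P = \mathcal{E}_v \cup \{t_i\}$. The sets $\mathcal{E}_v$ and $\{t_i\}$
  satisfy $T_{>c}$, and $P$ does not. By Lemma~\ref{le:cuts}\,(i), we can assign
  to $(v,i)$ a formula $C \I E$ of $T'$ with $C_{>c} \subseteq P$ and
  $E_{>c} \nsubseteq P$. As $\mathcal{E}_v$ and $\{t_i\}$ satisfy its $c$-cut,
  $C_{>c}$ is contained in neither of them. So it contains $t_i$ and an edge.

  For each formula $C \I E$ used in the assignment, take a pair $(v,i)$ assigned
  to it with $v \in V_c$ and $c$ largest. Label the formula by $t_i$ and an edge
  $e \in C_{>c}$. If $(v',i')$ with $v' \in V_d$ is also assigned to it, then
  \begin{align*}
    \{e,t_i\} \subseteq C_{>c} \subseteq C_{>d}
    \subseteq \mathcal{E}_{v'} \cup \{t_{i'}\},
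  \end{align*}
  so $i' = i$ and $v' \in e$. Hence, for each $i$, the edges of the formulas
  labeled by $t_i$ form a cover. One of these covers has at most $|T'|/r$ edges.
\end{proof}

For $k = \infty$, the number of levels may grow with the input. To obtain a gap
close to $|T|$, we can no longer offset the auxiliary rules $O$ by making many
copies of the other rules. Instead, we pack the auxiliary rules of all levels
into logarithmically many formulas.

\begin{theorem}\label{th:inf}
  Let $k = \infty$. Let $F$ be a graph with $n \geq 2$ vertices and chromatic
  number $\chi(F)$, and put $t = 2\lceil\log_2 n\rceil$. From $F$ and a scale
  $b_1,\ldots,b_{n+1}$, one can construct in polynomial time a theory $T$ with
  $|T| \leq n+t+1$ and
  \begin{align*}
    \chi(F) \leq \opt(T) \leq \chi(F) + t + 1.
  \end{align*}
\end{theorem}
\begin{proof}
  Let the vertices be $1,\ldots,n$. Choose distinct sets
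  $\sigma(1),\ldots,\sigma(n) \subseteq \{1,\ldots,t\}$ of size $t/2$. The
  attributes are $s_{i,c}$ for $1 \leq i \leq t$ and $1 \leq c \leq n$, and
  $x_{a,d}$ for each edge $\{a,d\}$ with $a < d$. With $Z_{n+1} = \emptyset$,
  put
  \begin{align*}
    Z_c &= \{s_{i,d} \,|\, 1 \leq i \leq t,\ d \geq c\}, &
    K_c &= Z'_c \cup \{x_{a,d} \,|\, d = c\}, \\
    Z'_c &= Z_{c+1} \cup \{s_{i,c} \,|\, i \in \sigma(c)\}, &
    P_c &= K_c \cup \{x_{a,d} \,|\, d > c,\ a \ne c\}.
  \end{align*}
  Each decreasing sequence of $n$ subsets of $Y$ is the sequence of cuts of
  a unique $L$-set with values in the scale. We may thus define formulas by
  their cuts. Let $O$ consist of the formula with the $c$-cuts $Z_c \I Y$ and,
  for each $i \leq t$, the formula with the $c$-cuts
  \begin{align*}
    \{s_{i,d} \,|\, d \geq c\} \I \{x_{a,d} \,|\, d > c,\ i \notin \sigma(a)\}.
  \end{align*}
  The set $K_c$ contains this antecedent iff $i \in \sigma(c)$, and
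  $\sigma(c) \nsubseteq \sigma(a)$ holds iff $a \ne c$. Also,
  $Z_c \nsubseteq P_c$. Therefore, $P_c$ is the classic closure of $K_c$ under
  $O_{>c}$. Let $T$ consist of $O$ and the formulas
  $\langle K_c \I Y\rangle_c$ for $c = 1,\ldots,n$.

  For an independent set $J$ of $F$, let $A^J$ be the $L$-set with the cuts
  \begin{align*}
    A^J_{>c} = \{x_{a,d} \,|\, d \in J,\ d \geq c\} \cup
    \begin{cases}
      Z'_c, & \text{if } c \in J, \\
      Z_c, & \text{otherwise.}
    \end{cases}
  \end{align*}
  They decrease because $Z_{c+1} \subseteq Z'_c \subseteq Z_c$. If $c \notin J$,
  the $c$-cut of $A^J \I Y$ follows from $O_{>c}$. If $c \in J$, independence
  gives $K_c \subseteq A^J_{>c} \subseteq P_c$, so the cut is equivalent to
  $K_c \I Y$ in the presence of $O_{>c}$. Let $J$ range over the classes of an
  optimal coloring. By Lemma~\ref{le:cuts}\,(ii), $O$ together with these
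  formulas $A^J \I Y$ is equivalent to $T$. This proves the upper bound.

  Let $T'$ be equivalent to $T$. Since $P_c$ violates $T_{>c}$,
  Lemma~\ref{le:cuts}\,(i) lets us color $c$ by a formula $C \I E$ of $T'$ with
  $C_{>c} \subseteq P_c$ and $E_{>c} \nsubseteq P_c$. Consider an edge $\{a,c\}$
  with $a < c$. The set $P_c \setminus \{x_{a,c}\}$ satisfies $T_{>c}$ and hence
  $T'_{>c}$. It cannot contain $C_{>c}$, so $x_{a,c} \in C_{>c}$. If $a$ had the
  same color, we would get $x_{a,c} \in C_{>a} \subseteq P_a$, contrary to the
  definition of $P_a$. The coloring is therefore proper, and
  $|T'| \geq \chi(F)$.
\end{proof}

To turn Theorem~\ref{th:tocover} into an algorithm, we need to compute closures.

\begin{lemma}\label{le:clos}
  Let $k$ be finite. Closures can be computed in polynomial time if the degrees
  are in unary, and in polynomial time with an oracle for mean payoff games if
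  they are in binary.
\end{lemma}
\begin{proof}
  Let all coordinates in $T$ and $A$ be integer multiples of $1/u$ lying in
  $[-q,0]$, where $q \geq 1$. Start with $M = A$. While
  $M(z) < S(C,M) \otimes E(z)$ for some $C \I E \in T$ and some $z$, raise
  $M(z)$ to this value. Throughout, $M \subseteq [A]$ and the coordinates are
  multiples of $1/u$. If the new value has level $c$, its coordinate is at least
  $p-q$, where $p$ is the least current coordinate of level $c$ in $M$ (or $0$
  if there is none). This least coordinate can drop only when an attribute
  enters the level, which happens at most $|Y|$ times. So all coordinates stay
  in $[-q(|Y|+1),0]$, and $M = [A]$ is reached after $O(kuq|Y|^2)$ steps.

  For degrees in binary, we compute $\tr{[A]}$ from $D = \tr[c-1]{[A]}$. It is
  the least model $M \supseteq A$ with $M = \tr{M}$ and $\tr[c-1]{M} = D$. The
  unknowns are the coordinates $x_y \leq 0$ of $M(y)$ for those $y$ with
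  $D(y) = 1$. By~\eqref{eqn:trunc}, a formula $C \I E \in T$ with $S(C,D) < 1$
  is satisfied for all values of the unknowns. For the other formulas,
  $S(C,D) = S(E,D) = 1$, and the coordinates of $S(C,M)$ and $S(E,M)$ are minima
  of $0$ and of terms $x_y - \mathrm{const}$. On a Boolean level, these
  conditions are classic implications. On the other levels, they form, together
  with the bounds on the unknowns and after multiplication by $u$, a min-system.
  Its least solution lies in the bounded grid found above, and binary search
  with the oracle finds each of its coordinates.
\end{proof}

\begin{corollary}\label{col:equiv}
  Let $k$ be finite and let $\alpha \geq 1$ be rational. Minimization with
  degrees in unary has an $\alpha$-approximation algorithm iff \Cover\ has
  one.
\end{corollary}
\begin{proof}
  The if part follows from Theorem~\ref{th:tocover} and Lemma~\ref{le:clos}.
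  For the converse, write $\alpha = p/q$ and use Theorem~\ref{th:fromcover} with
  $r = pk(|\mathcal{E}|+1)+1$. The resulting cover has fewer than
  $\alpha\tau(H) + 1/q$ edges. This number is an integer, so it is at most
  $\alpha\tau(H)$.
\end{proof}

For degrees in binary, the oracle cannot be dispensed with unless mean payoff
games are solvable in polynomial time.

\begin{theorem}\label{th:mpg}
  Let $k$ be finite. Solving mean payoff games reduces in polynomial time to
  computing $\opt(T)$ for theories with degrees in binary.
\end{theorem}
\begin{proof}
  Take a min-system, scaled so that the absolute values of its offsets sum to at
  most $1/4$. The level $k$ is not Boolean. For $-1 \leq q \leq 0$, let
  $\langle q\rangle$ be its degree with the coordinate $q$, where
  $\langle 0\rangle = 1$. Use an attribute $y_i$ for each unknown $x_i$. Let $T$
  consist of $\emptyset \I \langle -1\rangle_Y$, of
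  $\{y_i\} \I \{\dg{\langle -1/4\rangle}{y_1}\}$ for all $i$, and of
  \begin{align*}
    \{\dg{\langle -1/4\rangle}{y_j},\dg{\langle -1/4\rangle}{y_l}\} \I
    \{\dg{\langle w-1/4\rangle}{y_i}\}
  \end{align*}
  for each inequality $x_i \geq \min(x_j,x_l)+w$. In coordinates, the models are
  the vectors with entries in $[-1,0]$ such that $x_i \leq x_1 + 1/4$ for all
  $i$, and $x_i \geq \min(-1/4,x_j,x_l)+w$ for all inequalities. A solvable
  system has a solution with entries in $[-1,-3/4]$, which is a model.
  Conversely, a model with $x_1 < -1/2$ is a solution. Put
  $A = \{\dg{\langle -1/2\rangle}{y_1}\}$ and $\delta = S(A,[\emptyset]_T)$.
  Then the system is solvable iff $\delta < 1$.

  With new attributes $z_1,z_2,z_3$, let
  \begin{align*}
    T^+ = T \cup \bigl\{A \cup \{z_1\} \I \{z_2\},\ \{z_1\} \I \{z_3\}\bigr\}.
  \end{align*}
  If $\delta = 1$, the two new formulas can be merged into
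  $\{z_1\} \I \{z_2,z_3\}$, so $\opt(T^+) \leq \opt(T)+1$. It remains to show
  that $\delta < 1$ implies $\opt(T^+) \geq \opt(T)+2$.

  Let $T'$ be saturated and equivalent to $T^+$, and let $T_0$ consist of its
  formulas whose consequents vanish on $z_1,z_2,z_3$. The new formulas and their
  saturations are satisfied whenever $z_1$ has degree $0$. So $L$-sets vanishing
  on $z_1,z_2,z_3$ have the same closures under $T$ and $T^+$, and $T_0$ is
  saturated for $T$. Let $R$ be a $c$-base for $T$. Together with the saturations
  of the two new formulas, it is $c$-complete for $T^+$. Choose a $c$-base $R^+$
  inside this set. For $\varphi \in R$, all the associated $L$-sets $D_W$ vanish
  on the new attributes. Hence, $R \subseteq R^+$ and
  $W_c(R^+,\varphi) = W_c(R,\varphi)$. A formula of $T'$ which replaces
  $\varphi$ in $R^+$ thus lies in $T_0$ and replaces $\varphi$ in $R$. By
  Theorem~\ref{th:exch}, $T_0$ is equivalent to $T$, and $|T_0| \geq \opt(T)$.

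  Finally, choose $\delta < \gamma < 1$ and, with $Y$ denoting the old
  attributes, put
  \begin{align*}
    M_1 = Y \cup \{\dg{\gamma}{z_1},\dg{\delta}{z_2},z_3\}, \qquad
    M_2 = [\emptyset]_T \cup \{z_1,z_2,\dg{\gamma}{z_3}\}.
  \end{align*}
  Both satisfy $T_0$, and neither is a model of $T^+$. Their intersection is
  a model of $T^+$, so no formula of $T'$ is violated by both. Hence,
  $|T' \setminus T_0| \geq 2$.
\end{proof}

The last ingredient is the hardness of \Cover. It comes from Feige's
reduction~\cite{Fei}, with constant parameters as chosen by
Trevisan~\cite{Tre}. We give the argument because we need the instances to be
$k$-partite.

\begin{lemma}\label{le:lnk}
  For each $\eta > 0$ and all sufficiently large $k$, it is NP-hard to
  approximate \Cover\ within $(1-\eta)\ln k$.
\end{lemma}
\begin{proof}
  We use the following consequence of the PCP and parallel repetition
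  theorems~\cite{ALMSS,Fei,Raz}. There is $\beta > 0$ such that the next problem
  is NP-hard for every $\ell \geq 1$. We are given a bipartite graph with sides
  $U,U'$, regular on each side, with label sets $\Sigma,\Sigma'$ and a map
  $\pi_f\colon \Sigma \to \Sigma'$ for each arc $f$. Degrees and label sets have
  size at most $7^\ell$. A labeling satisfies $f$ if $\pi_f$ maps the label of
  its end in $U$ to the label of its end in $U'$. We must distinguish the case
  where all arcs can be satisfied from the case where at most a fraction
  $2^{-\beta\ell}$ can.

  Let $\eta < 1/4$ and $p = \lceil 2/\eta\rceil$. For a large constant $m$, put
  $d = (1-\eta)p\ln m$ and take the least $\ell$ with
  $2^{-\beta\ell} < \eta/(pd)^2$. Then $7^\ell = (\ln m)^{O(1)}$. There are maps
  $g_1,\ldots,g_m\colon \Sigma' \to \{1,\ldots,p\}$ such that for any set of at
  most $d$ pairs $(\sigma,i)$ with distinct labels $\sigma$, some $g_j$ has
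  $g_j(\sigma) \ne i$ for all the pairs. Indeed, a random map does this with
  probability at least $(1-1/p)^d \geq m^{-1+\eta/2}$. So $m$ random maps all
  fail with probability at most $\exp(-m^{\eta/2})$, while there are only
  $\exp(O(\ln m\ln\ln m))$ sets of pairs.

  A \emph{star} is a sequence $f_1,\ldots,f_p$ of arcs with a common end in
  $U'$. Let $u_i$ be the other end of $f_i$. The vertices of our hypergraph are
  the pairs of a star and an index $j \leq m$. For $u \in U$, $i \leq p$, and
  $a \in \Sigma$, the edge $(u,i,a)$ consists of the vertices with $u_i = u$ and
  $g_j(\pi_{f_i}(a)) = i$. A labeling which satisfies all arcs gives a cover of
  size $p|U|$. In particular, we may reject if some vertex lies in no edge.

  Consider a cover of size at most $(1-2\eta)p|U|\ln m$, and let $\Lambda(u,i)$
  be the set of all $a$ with $(u,i,a)$ in the cover. By regularity and Markov's
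  inequality, $\sum_i|\Lambda(u_i,i)| \leq d$ for at least a fraction $\eta$ of
  the stars. For such a star, the choice of the maps $g_j$ implies that two of
  the lists, with indices $i \ne i'$, contain labels with the same image in
  $\Sigma'$. Fix a pair $i,i'$ which serves at least a fraction $\eta/p^2$ of
  all stars. Label each $u \in U$ by a random member of $\Lambda(u,i)$. For each
  vertex of $U'$, choose a random arc $f$ at it, with the other end $u$, and use
  the image under $\pi_f$ of a random member of $\Lambda(u,i')$. Use any label
  if a list is empty. The expected fraction of satisfied arcs is at least
  $\eta/(pd)^2 > 2^{-\beta\ell}$. So approximation within $(1-2\eta)\ln m$ is
  NP-hard.

  Say that two stars conflict if they have the same $u_i$ for some $i$. A star
  conflicts with fewer than $p7^{\ell p}$ others, so we can color the stars
  greedily with $p7^{\ell p}$ colors, giving conflicting stars different colors.
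  Divide the vertices according to the color of the star and the index $j$. Each
  edge meets each part at most once, and for large $m$ there are at most
  $m^{1+\eta}$ parts. Taking $m = \lfloor k^{1/(1+\eta)}\rfloor$ gives the ratio
  $(1-4\eta)\ln k$ for large $k$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

Putting the results together, we obtain the classification.

\begin{theorem}\label{th:main}
  Consider minimization of finite theories under a continuous t-norm with $k$
  levels and the identity as the hedge.
  \begin{enumerate}\parskip=0pt
  \item[\rm (i)]
    If $k \leq 2$, a minimal equivalent theory can be computed in polynomial
    time for degrees in unary. For degrees in binary, this task is
    polynomial-time Turing equivalent to solving mean payoff games.
  \item[\rm (ii)]
    If $3 \leq k < \infty$, minimization is NP-hard. It can be approximated
    within $1+\ln k$ for degrees in unary, and also for degrees in binary given
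    an oracle for mean payoff games. For each $\eta > 0$ and all sufficiently
    large $k$, approximation within $(1-\eta)\ln k$ is NP-hard. Both lower
    bounds hold for degrees in unary.
  \item[\rm (iii)]
    If $k = \infty$ and an increasing list of $n$ idempotents can be written in
    time polynomial in $n$, then approximation within $|T|^{1-\eta}$ is NP-hard
    for each $0 < \eta < 1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  \Cover\ is trivial for $k = 1$ and is solved by bipartite matching for
  $k = 2$. So (i) follows from Theorem~\ref{th:tocover}, Lemma~\ref{le:clos},
  and Theorem~\ref{th:mpg}.

  For $k \geq 3$, \Cover\ contains the NP-complete three-dimensional matching
  problem~\cite{Kar}. The greedy algorithm covers by sets of size at most $k$
  within the ratio $1+\ln k$~\cite{Joh}. So (ii) follows from
  Theorem~\ref{th:tocover}, Lemma~\ref{le:clos}, Lemma~\ref{le:lnk}, and the
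  reduction in Corollary~\ref{col:equiv}.

  For (iii), apply an algorithm with the ratio $|T|^{1-\eta}$ to the theory from
  Theorem~\ref{th:inf}. The size of its output lies between $\chi(F)$ and
  $(n+t+1)^{1-\eta}(t+2)\chi(F)$, which is at most $n^{1-\eta/2}\chi(F)$ for
  large $n$. Approximating the chromatic number within $n^{1-\eta/2}$ is
  NP-hard~\cite{Zuc}.
\end{proof}

\begin{remark}
  The assumption in (iii) holds for the G\"odel t-norm, where the degrees $i/n$
  can be used. Closures are easy in that case, because the iteration from
  Lemma~\ref{le:clos} produces only degrees which occur in the input. For the
  \L ukasiewicz t-norm, the situation is the opposite: once the consequents are
  saturated, a minimal subset is found in polynomial time
  by~\eqref{eqn:red}, even for degrees in binary. A quasi-polynomial algorithm
  for mean payoff games has recently been announced~\cite{OAI}. We do not use
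  it, but it would make the algorithms in (i) and (ii) quasi-polynomial for
  degrees in binary.
\end{remark}

\subsubsection*{Conclusion}
Under a continuous t-norm with $k < \infty$ levels and the identity as the
hedge, the classic theory of minimal covers holds within each level. What
remains is to decide which rules serve several levels at once, and this is the
$k$-partite covering problem. For the G\"odel t-norm, the same choice encodes
graph coloring and rules out useful worst-case approximation unless
$\mathrm{P} = \mathrm{NP}$. We have not treated other hedges or t-norms which
are only left-continuous. We also do not determine the best ratio for
a particular $k \geq 3$; by Corollary~\ref{col:equiv}, for degrees in unary this
is a question about hypergraphs alone.

\end{document}
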